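# Target-Invariant Neural Processes Are Factorised, Gaussian, or Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Processes (NPs) are trained by maximising the likelihood of target sets. For the Gaussian NP, the optimal prediction does not depend on how the target sets are chosen, even if the ground truth is far from Gaussian. We determine all classes of predictions with this property. Under mild regularity and invariance under shifts and changes of units, there are exactly three kinds: factorised classes, the class of all Gaussian processes, and classes that approximate every process. No parametric form is assumed. For outputs in a finite set of labels, we prove a parallel result in which the middle case disappears.

## 1. Introduction

A Neural Process (NP; Garnelo et al., 2018) maps a context set to a prediction in a chosen class of stochastic processes. It is trained on the likelihood of finitely many targets and then queried at other target sets, often much larger ones. Bruinsma et al. (2021) justify this practice for the Gaussian NP (GNP). They show that the best Gaussian approximations at different target sets are marginals of one process, the moment-matched Gaussian process (GP). Bruinsma (2022) characterises the optimum for factorised Gaussian predictions too. Later models use low-rank covariances and copulas (Markou et al., 2022), or give up consistency to obtain dependent, non-Gaussian predictions (Bruinsma et al., 2023). This leaves a basic question: for which classes does maximum likelihood define one best prediction, rather than a different one for every choice of targets? We call such classes *target invariant*. This paper makes two contributions.

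The first contribution turns target invariance into an algebraic condition. A marginal is a *cut* if it can be varied freely while the conditional of the other variables is held fixed (Barndorff-Nielsen, 1978). It is classical that maximum likelihood commutes with marginalisation onto a cut. Converses are known within log-linear and graphical interaction models (Asmussen and Edwards, 1983; Frydenberg, 1990), and Mardia et al. (2009) give conditions under which composite and full likelihood agree in exponential families. We prove the converse for classes that need not be exponential, finite dimensional, smooth, or connected, and in which optima need not exist.

The second and main contribution is the classification. If a target-invariant class contains a single process with dependence, then it approximates all Gaussian processes. If it also contains a single non-Gaussian process, then it approximates everything. The GNP is therefore the only target-invariant choice between ignoring dependence and modelling all of it. Families in which every marginal is a cut also underlie Bayesian graphical modelling (Dawid and Lauritzen, 1993), where Geiger and Heckerman (2002) report knowing no examples of their assumptions besides the Gaussian and the unrestricted discrete families. Our results explain this scarcity for families of processes. They concern the form of the prediction and so apply to every encoder, in contrast to results on the capacity of NP architectures (Young, 2026).

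## 2. Target Invariance of the Maximum-Likelihood Objective

App A fixes the notation. Formal statements and all proofs are in Apps B to F.

**Problem setup:** Let $\mu=\pi_f(D)$ be the posterior of a ground truth $f$ given a context set $D$, and let $\mathcal Q$ be the class of predictions. With unlimited data and network capacity, training on target inputs $\mathbf x\sim p$ minimises

$$L_p(\nu)=\mathbb E_{p(\mathbf x)}[\operatorname{KL}(\mu_{\mathbf x},\nu_{\mathbf x})]\quad\text{over }\nu\in\mathcal Q, \tag{1}$$

where $\nu_{\mathbf x}$ is the finite-dimensional distribution (f.d.d.) of $\nu$ at $\mathbf x$. Write $\mathcal Q_{\mathbf x}=\{\nu_{\mathbf x}:\nu\in\mathcal Q\}$.

**Assumptions:** In the main text, inputs lie in $\mathbb R^d$ and outputs in $\mathbb R$. We assume that $\mathcal Q$ is closed under shifts of the input and under *changes of units* $y\mapsto ay+b$ with constants $a>0$ and $b\in\mathbb R$. We also assume that its members are *regular* (Def A.1). Regularity is automatic for the *noisy processes* of Bruinsma et al. (2021), which are continuous processes plus independent Gaussian noise.

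**The gap:** Let $P$ be the true f.d.d. at $\mathbf x$, and let $S$ select some of the targets. Put $\Delta(P)=\inf_{q\in\mathcal Q_{\mathbf x}}\operatorname{KL}(P,q)$ and define

$$\Gamma_S(P)=\inf_{q\in\mathcal Q_{\mathbf x}}\Big\{[\operatorname{KL}(P,q)-\Delta(P)]+[\operatorname{KL}(P_S,q_S)-\Delta(P_S)]\Big\}. \tag{2}$$

A positive gap means that no prediction is nearly optimal for both target sets. We call $\mathcal Q$ *target invariant* if $\Gamma_S(P)=0$ for all $\mathbf x$, all $S$, and all bounded, compactly supported densities $P$. For these $P$, every term in (2) is finite.

**Cuts:** Let $\overline{\mathcal Q}_{\mathbf x}$ be the closure of $\mathcal Q_{\mathbf x}$ under local $L^1$-convergence of log-densities. Passing to the closure changes neither $\Delta(P)$ nor $\Gamma_S(P)$ for the above $P$. Prop B.1 shows that $\mathcal Q$ is target invariant if and only if the closures are stable under *replacement*: combining a marginal $r(u)$ of one member with the conditional $q(v\mid u)$ of another gives a member again.

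## 3. The Three Target-Invariant Classes

**Main result:** The class $\mathcal Q$ is target invariant if and only if one of the following holds (Thm D.1 and Cor D.1):

1. *Factorised.* For all $\mathbf x$, $\overline{\mathcal Q}_{\mathbf x}$ consists of all products of densities from one univariate family.
2. *Gaussian.* For all $\mathbf x$, $\overline{\mathcal Q}_{\mathbf x}$ consists of all non-degenerate Gaussian densities.
3. *Universal.* For all $\mathbf x$, $\overline{\mathcal Q}_{\mathbf x}$ consists of all densities with a locally integrable logarithm.

The list is the same if the gap is only required to vanish when $|S|$ is sufficiently large. For noisy processes with homogeneous noise, only cases 2 and 3 occur.

**Dependence creates Gaussians:** Replacement lets a class compose its conditionals and invert them by Bayes' rule. Suppose that an output $z$ depends on an output $u$. Shrink the scale of $u$ by $\sqrt N$, draw $N$ copies of $z$ at nearby inputs, and resample $u$ from its posterior. By local asymptotic normality, the copies act in the limit like one Gaussian observation of $u$. Hence the class can add Gaussian noise (Lem D.1), and Bayes' rule then produces all Gaussians (Lems D.2 to D.4).

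**Non-Gaussianity creates everything:** Under Gaussian noise, a non-Gaussian prior has a nonlinear posterior mean. The class can evaluate this mean by averaging posterior samples. It can then simulate neural networks with the posterior mean as activation function, which makes it universal (Lem D.5).

**Stationary ground truths:** Failure of target invariance is already visible in the setting for which the GNP was designed. Suppose that $\mathcal Q$ consists of noisy processes and is not on the list. Then there are a stationary noisy ground truth, a context set, and two target distributions of full support such that no prediction is nearly optimal for both objectives (1) (Thm E.1). This is a converse to Prop D.4 by Bruinsma et al. (2021).

**Labels:** Suppose that outputs are class labels and that $\mathcal Q$ treats the labels symmetrically and approximates all factorised predictions. Then target invariance forces $\mathcal Q$ to be factorised or universal (Thm F.1). In this sense, classification has no analogue of the GNP.

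## 4. Examples

The regular members of each class in Tab 1 satisfy our assumptions and include processes with dependence. Each class obeys a constraint that survives limits. It is therefore not on the list, so it is not target invariant.

| Class | Constraint that excludes case 3 | Why case 2 fails |
|---|---|---|
| Student-$t$ processes (Shah et al., 2014) | central symmetry | has non-Gaussian members |
| Gaussian copula processes (*c.f.* Markou et al., 2022) | Gaussian copula | has non-Gaussian members |
| Mixtures of at most $M$ GPs, $M\ge2$ | at most $M$ components | has non-Gaussian members |
| GPs of rank at most $R$ plus noise (Markou et al., 2022) | off-diagonal blocks of rank at most $R$ | misses some Gaussians |
| Markov or Gauss–Markov processes on $\mathbb R$ | conditional independence | misses some Gaussians |

*Table 1: Classes that are not target invariant.*

**Size of the gap:** The gap can be arbitrarily large with three targets. Consider the Gauss–Markov class, inputs $x_1<x_2<x_3$, and $S=\{1,3\}$. Let $P$ be centred Gaussian with unit variances, with $y_2$ independent of $(y_1,y_3)$ and $\operatorname{corr}(y_1,y_3)=\rho\in(0,1)$. No log-density in the class has a $y_1y_3$ term. The first bracket in (2) therefore equals $\operatorname{KL}(\mathcal N(0,I_3),q)$, which is at least $\operatorname{KL}(\mathcal N(0,I_2),q_S)$. The second bracket equals $\operatorname{KL}(P_S,q_S)$. The sum of the two bivariate divergences is smallest when $q_S$ is centred and has the average of the two covariances. Hence

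$$\Gamma_S(P)\ge\log(1-\rho^2/4)-\tfrac12\log(1-\rho^2)\to\infty\quad\text{as }\rho\to1.$$

**Number of targets:** Factorised predictions are determined by their one-point marginals and Gaussian predictions by their two-point marginals. For a universal class, no fixed size suffices. So there is no target-invariant class that needs three targets, or any other finite number above two.

## 5. Conclusion and Future Work

We have classified the classes of predictions whose maximum-likelihood optimum is independent of the targets. For every other class, the distribution of the target sets is a modelling decision that can change what is learned.

The results have three limits. They are specific to the log-likelihood. They show that a gap is positive without bounding its size in general. Finally, Thm E.1 chooses the locations of the targets as well as their number. It remains open which classes are insensitive to the number of targets alone, when the inputs are drawn independently from one fixed distribution.

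## Appendix A. Notation and Terminology

**Index sets and densities:** Unless stated otherwise, the input space $\mathcal X$ is any metric space without isolated points. An *index set* $\mathbf x$ is a finite tuple of distinct inputs. For a non-empty proper subset $S$ of its positions, split the outputs as $\mathbf y=(u,v)$ with $u=\mathbf y_S$. For a density $q$, write $q_S$ for the marginal and $q(v\mid u)=q(u,v)/q_S(u)$. Let $\phi_s$ be the density of $\mathcal N(0,sI)$ and $\phi=\phi_1$. Let $B_j$ be the cube $[-j,j]^n$ of the appropriate dimension.

**Def A.1 (Regular Process):** A process $\nu$ is *regular* if the following hold.

- **(R1)** Its f.d.d.s at index sets have positive densities $\nu_{\mathbf x}(\mathbf y)$, jointly continuous in $(\mathbf x,\mathbf y)$.
- **(R2)** For all $\mathbf x$, all $S$, and all compact $K$, $\sup_u\sup_{v\in K}\nu_{\mathbf x}(v\mid u)<\infty$.
- **(R3)** If $|\mathbf x|=2$, then $u\mapsto\sqrt{\nu_{\mathbf x}(\cdot\mid u)}$ is a locally absolutely continuous curve in $L^2(\mathbb R)$.

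Throughout Apps B to E, $\mathcal Q$ is a non-empty collection of regular processes that is closed under changes of units.

**Noisy processes:** A process is *noisy* if it is a continuous process, its *smooth part*, plus independent noise with independent $\mathcal N(0,\sigma^2(x))$ values, where $\sigma$ is positive and continuous. The noise is *homogeneous* if $\sigma$ is constant. The posterior of a noisy process is the posterior of its smooth part plus fresh noise.

Noisy processes are regular. Indeed, their f.d.d.s are Gaussian location mixtures, which gives (R1) and (R2). For a bivariate f.d.d. $q$, the Cauchy–Schwarz inequality gives $\iint(\partial_uq)^2/q\le\sigma^{-2}(x_1)$. Thus $\partial_u\sqrt q\in L^2$, and dividing by the smooth positive function $\sqrt{q_S}$ gives (R3). Noisy f.d.d.s also satisfy $|\log q(\mathbf y)|\le C_q(1+\|\mathbf y\|^2)$.

**Ground truths:** A *test density* is a bounded probability density with compact support. A *noisy density* is one of the form $\lambda*\phi_s$, where $\lambda$ is a probability measure with finite second moments. Both collections are convex and closed under marginalisation. We use noisy densities as ground truths only when $\mathcal Q$ consists of noisy processes. In either case, all entropies and cross-entropies below are finite.

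**Convergence:** Let $\mathcal L^n$ be the set of probability densities $q$ on $\mathbb R^n$ with $\log q\in L^1_{\rm loc}$, metrised by convergence of $\log q$ in $L^1_{\rm loc}$. A bar denotes closure in $\mathcal L^n$. For a test density $P$, the map $q\mapsto\operatorname{KL}(P,q)$ is continuous on $\mathcal L^n$.

**Lem A.1 (Limits):**

1. $q^k\to q$ in $\mathcal L^n$ if and only if $q^k\to q$ in $L^1$ and the negative parts of $\log q^k$ are uniformly integrable on compact sets.
2. Let $q^k\in\mathcal L^n$ be eventually bounded below by a positive constant on each compact set. If $q$ is a probability density and $\liminf q^k\ge q$ a.e., then $q\in\mathcal L^n$ and $q^k\to q$.
3. Permutation, change of units, marginalisation, products, and replacement $(r,q)\mapsto r(u)q(v\mid u)$ are continuous operations on the spaces $\mathcal L^n$.
4. For $q\in\mathcal L^n$, $q*\phi_s\to q$ as $s\downarrow0$.

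**Proof.** Item 1 follows from the theorems of Scheffé and Vitali, since $\log q^k\le q^k$. In item 2, $(q-q^k)^+\to0$ in $L^1$ by dominated convergence. Hence $q^k\to q$ in $L^1$, and item 1 applies. For marginalisation, use item 1 and Jensen's inequality $\log q_S(u)\ge\int_{[0,1]^{n-|S|}}\log q(u,v)\,dv$. The rest of item 3 is then immediate. For item 4, Jensen's inequality bounds $\log(q*\phi_s)(\mathbf y)$ below by a constant plus the average of $\log q$ over the ball of radius $\sqrt s$ about $\mathbf y$. These averages converge in $L^1_{\rm loc}$, so item 1 applies. ∎

By item 1, the product densities and the Gaussian densities form closed subsets of $\mathcal L^n$.

## Appendix B. Cuts

**Def B.1 (Cut):** Call $S$ a *cut* of $\mathbf x$ if $r(u)q(v\mid u)\in\overline{\mathcal Q}_{\mathbf x}$ for all $q\in\overline{\mathcal Q}_{\mathbf x}$ and $r\in\overline{\mathcal Q}_{\mathbf x_S}$.

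The next lemma shows that, in the absence of a gap, a conditional that is fitted well remains so when the marginal of the ground truth is reweighted. It uses an envelope argument (*c.f.* Milgrom and Segal, 2002).

**Lem B.1 (Reweighting):** Let $P_0$ and $P_1$ be two test densities or two noisy densities with the same conditional $\kappa(v\mid u)$ and with marginals $A_1\le MA_0$. Put $P_t=(1-t)P_0+tP_1=A_t\kappa$. If $\Gamma_S(P_t)=0$ for all $t\in(0,1)$, then

$$\Delta(P_1)\le\Delta(A_1)+e^M\Delta(P_0).$$

**Proof.** For $q\in\mathcal Q_{\mathbf x}$, define the finite affine functions

$$\alpha_q(t)=-\int A_t\log q_S,\qquad\beta_q(t)=\int A_t(u)\operatorname{KL}(\kappa(\cdot\mid u),q(\cdot\mid u))\,du.$$

Since $M\ge1$, we have $A_1\le MA_t$. Therefore

$$\beta_q'\le\beta_q(1)\le M\beta_q(t). \tag{B.1}$$

Let $g=\inf_q\alpha_q$ and $h=\inf_q(\alpha_q+\beta_q)$. Both are bounded below by the entropy of $A_t$. They are finite, concave, and upper semi-continuous on $[0,1]$, hence absolutely continuous. By the chain rule, $c:=h-g$ satisfies $c(t)=\Delta(P_t)-\Delta(A_t)$.

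Fix $t\in(0,1)$ at which $g$ and $h$ are differentiable. As the gap vanishes, there is one sequence $q^j$ with both $\alpha_{q^j}(t)\to g(t)$ and $(\alpha_{q^j}+\beta_{q^j})(t)\to h(t)$. For small $\delta$ of either sign,

$$\delta\,\alpha_{q^j}'\ge g(t+\delta)-\alpha_{q^j}(t).$$

Letting $j\to\infty$ and then $\delta\to0$ shows that $\alpha_{q^j}'\to g'(t)$. Likewise, $\alpha_{q^j}'+\beta_{q^j}'\to h'(t)$. Hence $\beta_{q^j}(t)\to c(t)$ and $\beta_{q^j}'\to c'(t)$, so (B.1) gives $c'\le Mc$ a.e. By Grönwall's inequality, $c(1)\le e^Mc(0)\le e^M\Delta(P_0)$. ∎

**Prop B.1 (Gaps and Cuts):** $S$ is a cut if and only if $\Gamma_S(P)=0$ for all test densities $P$. If $\mathcal Q$ consists of noisy processes and $\Gamma_S(P)=0$ for all noisy densities $P$, then $S$ is also a cut.

**Proof.** Let $S$ be a cut and $P$ a test density. Take $q$ within $\varepsilon$ of optimal for $P$. Take $r$ within $\varepsilon$ of optimal for $P_S$ and no worse than $q_S$. By the chain rule, $r(u)q(v\mid u)$ is within $\varepsilon$ of optimal for both. Approximating it from $\mathcal Q_{\mathbf x}$ gives $\Gamma_S(P)\le2\varepsilon$.

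For the other two claims, fix $q\in\mathcal Q_{\mathbf x}$ and $r\in\mathcal Q_{\mathbf x_S}$. By continuity, it suffices to show that $q^*=r(u)q(v\mid u)$ lies in $\overline{\mathcal Q}_{\mathbf x}$. We construct densities $P^j$ such that $\Delta(P^j)\to0$ and such that, on each compact set, $P^j$ is eventually bounded below and $\log P^j\to\log q^*$ in $L^1$. Given these, choose $q^j\in\mathcal Q_{\mathbf x}$ with $\operatorname{KL}(P^j,q^j)\to0$. By Pinsker's inequality,

$$\int P^j\,|\log(P^j/q^j)|\le\operatorname{KL}(P^j,q^j)+\|P^j-q^j\|_1\to0,$$

and consequently $q^j\to q^*$.

*Test densities.* For $l,m\ge j$, put

$$A_0=\frac{q_S1_{B_l}}{q_S(B_l)},\qquad A_1=\frac{r1_{B_j}}{r(B_j)},\qquad\kappa(v\mid u)=\frac{q(v\mid u)1_{B_m}(v)}{q(B_m\mid u)}.$$

Then $A_1\le MA_0$ with $M=\sup_{B_j}(r/q_S)/r(B_j)$, which does not depend on $l$ or $m$. Moreover,

$$\Delta(P_0)\le\operatorname{KL}(P_0,q)=-\log q_S(B_l)-\int A_0(u)\log q(B_m\mid u)\,du.$$

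Choose $l$ and then $m$ so that this is at most $e^{-M}/j$, and set $P^j=P_1$. Lem B.1 gives $\Delta(P^j)\le-\log r(B_j)+1/j\to0$. On $B_j$, we have $\log(P^j/q^*)=-\log r(B_j)-\log q(B_m\mid u)\ge0$. This tends to zero a.e. and boundedly on compact sets, as required.

*Noisy densities.* Let $w=(1_{B_j}r/q_S)*\phi_\delta$. Let $P_0$ be $q$ with its smooth part conditioned to lie in $B_l$, and let $P_1\propto w(u)P_0$. Both are Gaussian location mixtures with bounded means, hence noisy densities, and they have the same conditional.

As $l\to\infty$, we have $P_0\le(1+o(1))q$ and $P_0\to q$ uniformly. Thus $\Delta(P_0)\to0$, while $M=\sup w/\int wP_0$ stays bounded. As $\delta\downarrow0$, $w\to1_{B_j}r/q_S$ a.e., uniformly on $B_{j-1}$, and under a Gaussian envelope. In the iterated limit, $\log(P_1/q^*)\to-\log r(B_j)$ uniformly on $B_{j-1}$, and $\operatorname{KL}(A_1,r)\to-\log r(B_j)$ by dominated convergence. By Lem B.1, a small $\delta$ and then a large $l$ give a suitable $P^j=P_1$. ∎

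**Prop B.2 (Independent Products):** Suppose that, for some $n_0$, every $S$ with $|S|\ge n_0$ is a cut of every index set. Then $r\otimes r'\in\overline{\mathcal Q}_{(\mathbf x,\mathbf x')}$ for all disjoint $\mathbf x,\mathbf x'$ and all $r\in\overline{\mathcal Q}_{\mathbf x}$, $r'\in\overline{\mathcal Q}_{\mathbf x'}$. Moreover, every $S$ is a cut.

**Proof.** By continuity, assume that $r$ and $r'$ are f.d.d.s of members of $\mathcal Q$. By adding inputs and marginalising them afterwards, assume that $|\mathbf x|,|\mathbf x'|\ge n_0$. Take any $q\in\mathcal Q_{(\mathbf x,\mathbf x')}$ and multiply its outputs by $a$. Replace the first marginal by $r$ and then the second by $r'$. The result is

$$r(u)r'(v)\,\frac{q(v/a\mid u/a)}{\int r(u')q(v/a\mid u'/a)\,du'}\in\overline{\mathcal Q}_{(\mathbf x,\mathbf x')}.$$

As $a\to\infty$, numerator and denominator tend to $q(0\mid0)>0$ locally uniformly, by (R1), (R2), and dominated convergence. This proves the first claim.

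For a general $S$, take an f.d.d. $p$ at $n_0$ new inputs. In $q\otimes p$, replace $q_S\otimes p$ by $r\otimes p$, and marginalise the new inputs. ∎

## Appendix C. Admissible Kernels

In this appendix and in Lems D.1 to D.5, assume that every $S$ is a cut. Our constructions use many copies of one input, which we obtain as limits of nearby inputs.

**Def C.1 (Repeated Inputs):** For any tuple $\mathbf x\in\mathcal X^n$, possibly with repetitions, let $\mathcal C_{\mathbf x}$ be the set of $q\in\mathcal L^n$ such that $\operatorname{dist}(q,\mathcal Q_{\mathbf x^k})\to0$ for *every* sequence of index sets $\mathbf x^k\to\mathbf x$.

**Prop C.1:** The sets $\mathcal C_{\mathbf x}$ are closed and stable under the five operations of Lem A.1(3). For an index set, $\mathcal C_{\mathbf x}=\overline{\mathcal Q}_{\mathbf x}$.

**Proof.** Closedness follows from the triangle inequality. The operations preserve the sets $\overline{\mathcal Q}_{\mathbf x^k}$ and are continuous, so they can be applied to approximating sequences. For marginalisation, note that any sequence of index sets converging to $\mathbf x_S$ extends to one converging to $\mathbf x$, because $\mathcal X$ has no isolated points. For an index set, the constant sequence gives $\mathcal C_{\mathbf x}\subseteq\overline{\mathcal Q}_{\mathbf x}$, and (R1) gives $\mathcal Q_{\mathbf x}\subseteq\mathcal C_{\mathbf x}$. ∎

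In particular, every $\mathcal C_{\mathbf x}$ contains a positive continuous product density.

**Def C.2 (Admissible Kernel):** A conditional density $\kappa(v\mid u)$ is *admissible* from $\mathbf x$ to $\mathbf x'$ if $r(u)\kappa(v\mid u)\in\mathcal C_{(\mathbf x,\mathbf x')}$ for some $r\in\mathcal C_{\mathbf x}$. By replacement, this then holds for all such $r$.

**Prop C.2 (Rules):**

- **(K1)** Every conditional of a member of $\mathcal C$ is admissible.
- **(K2)** Applying an admissible kernel to some variables of a member of $\mathcal C$ and appending the result gives a member of $\mathcal C$.
- **(K3)** If an admissible $\kappa$ is positive and continuous and $\int\kappa(v\mid u_0)\,dv=1$, then $\kappa(\cdot\mid u_0)\in\mathcal C_{\mathbf x'}$.
- **(K4)** Let $\kappa_k$ be admissible and eventually bounded below by a positive constant on each compact set. If $\kappa$ is a conditional density and $\liminf\kappa_k\ge\kappa$ a.e., then $\kappa$ is admissible.

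**Proof.** (K1) holds by definition. For (K2), let $q(u,w)$ be the member. Form the product of $r(u)\kappa(v\mid u)$ with the marginal of $w$, and replace the marginal of $(u,w)$ by $q$. For (K3), take products $r^k$ of univariate members, each moved by a change of units, that concentrate at $u_0$. Then $\int r^k(u)\kappa(\cdot\mid u)\,du$ lies in $\mathcal C_{\mathbf x'}$ and converges to $\kappa(\cdot\mid u_0)$ by Lem A.1(2). For (K4), apply Lem A.1(2) to $r\kappa_k$ with $r$ positive and continuous. ∎

We use (K1), (K2), and marginalisation without further comment. They allow us to compose admissible kernels, sample from them repeatedly, and invert them by Bayes' rule.

**Def C.3 (Available Map):** A continuous $g\colon\mathbb R^{|\mathbf x|}\to\mathbb R$ is *available* from $\mathbf x$ to $x'$ if $\phi_s(v-g(u))$ is admissible for all $s>0$. It is available *at* $x$ if all inputs involved equal $x$.

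**Prop C.3:** Available maps are closed under adding unused arguments, locally uniform limits, and composition.

**Proof.** The first two claims are (K2) and (K4). If $g$ and the components of $h$ are available, then $\mathbb E[\phi_s(v-g(h(u)+\varepsilon\xi))]$ is admissible, where $\xi$ is a standard Gaussian vector. Let $\varepsilon\downarrow0$ and apply (K4). ∎

## Appendix D. The Classification

Call distinct inputs $x,x'$ *linked* if some $q\in\mathcal Q_{(x,x')}$ is not a product. This relation is symmetric.

### D.1. Dependence Creates Gaussians

**Lem D.1 (Gaussian Noise):** If $x$ is linked to some $x'$, then the identity is available at $x$.

**Proof.** Let $\kappa(z\mid u)$ be the conditional of a non-product member of $\mathcal Q_{(x,x')}$. By (R3), $u\mapsto\sqrt{\kappa(\cdot\mid u)}$ is a non-constant, locally absolutely continuous curve in the unit sphere of $L^2$. It therefore has a non-zero derivative at some point. After a change of units, this point is $0$. In other words, $\kappa$ is differentiable in quadratic mean at $0$ with Fisher information $J\in(0,\infty)$.

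Let $z_1,z_2,\dots$ be i.i.d. from $\kappa(\cdot\mid0)$, and put

$$L_N(u)=\prod_{j=1}^N\frac{\kappa(z_j\mid u/\sqrt N)}{\kappa(z_j\mid0)},\qquad\Lambda(u,w)=e^{uw-Ju^2/2}.$$

Differentiability in quadratic mean implies local asymptotic normality (van der Vaart, 1998, Thm 7.2): there are statistics $W_N$ converging in law to $W\sim\mathcal N(0,J)$ such that, for each $u$, $L_N(u)-\Lambda(u,W_N)\to0$ in probability.

Fix $p\in\mathcal Q_x$. Draw $u/\sqrt N$ at $x$, where $u\sim p$. Draw $N$ samples from $\kappa(\cdot\mid u/\sqrt N)$ at copies of $x'$, and then draw $u'/\sqrt N$ from the posterior at another copy of $x$. Marginalise the $N$ samples and multiply by $\sqrt N$. This shows that

$$q^N(u,u')=p(u)p(u')\,\mathbb E\Big[\frac{L_N(u)L_N(u')}{Z_N}\Big]\in\mathcal C_{(x,x)},\qquad Z_N=\int pL_N.$$

Let $Z(w)=\int p(u)\Lambda(u,w)\,du$, which is positive and continuous. We claim that $Z_N-Z(W_N)\to0$ in probability. The variables $L_N(u)\ge0$ and their limit in law all have mean one, so they are uniformly integrable. Also, $\Lambda(u,w)\le e^{w^2/(2J)}$. Hence, for each $R$,

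$$\mathbb E\big[|L_N(u)-\Lambda(u,W_N)|\,1_{|W_N|\le R}\big]$$

tends to zero and is at most $1+e^{R^2/(2J)}$. Integrating against $p$ and using tightness of $W_N$ proves the claim.

Put $t=1/J$. Fatou's lemma for convergence in law and the identity $\Lambda(u,Jv)\phi_t(v)=\phi_t(v-u)$ now give

$$\liminf_Nq^N(u,u')\ge p(u)p(u')\int\frac{\phi_t(v-u)\phi_t(v-u')}{(p*\phi_t)(v)}\,dv. \tag{D.1}$$

The right-hand side is a probability density. By the Cauchy–Schwarz inequality and $\mathbb E[Z_N]=1$,

$$\mathbb E\Big[\frac{L_N(u)L_N(u')}{Z_N}\Big]\ge\Big(\mathbb E\sqrt{L_N(u)L_N(u')}\Big)^2=\big(1-\tfrac12H_N^2\big)^{2N},$$

where $H_N$ is the $L^2$-distance between the points of the curve at $u/\sqrt N$ and $u'/\sqrt N$. On compact sets, $H_N^2=O(1/N)$ uniformly. By Lem A.1(2), the right-hand side of (D.1) lies in $\mathcal C_{(x,x)}$.

Apply this with $p(\cdot/a)/a$ in place of $p$. The conditional of $u'$ given $u$ is

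$$\int\phi_t(v-u)\phi_t(v-u')\frac{p(u'/a)}{(p*\phi_{t/a^2})(v/a)}\,dv.$$

As $a\to\infty$, the fraction tends to one locally uniformly, because $p$ is positive, continuous, and integrable. By Fatou's lemma and (K4), $\phi_{2t}(u'-u)$ is admissible. Changes of units give every other variance. ∎

**Lem D.2 (Affine Maps):** If the identity is available at $x$, then all affine maps are available at $x$.

**Proof.** By (K3), $\mathcal C_x$ contains all univariate Gaussians, so constants are available. Let $\alpha_j>0$ with $\sum_j\alpha_j<1$, let $\beta\in\mathbb R$ and $s>0$, and put $t=s/(1-\sum_j\alpha_j)$. Draw $w\sim\mathcal N(\beta t/s,t)$ and then independently $u_j\sim\mathcal N(w,s/\alpha_j)$. The posterior of $w$ is $\mathcal N(\beta+\sum_j\alpha_ju_j,s)$. Hence these affine maps are available.

Next let $0<\alpha<\frac12$. Draw $u_1\sim\mathcal N(0,t)$ independently of $u_2$, and draw $w\sim\mathcal N(\alpha u_1+\alpha u_2,\alpha^2s)$. As $t\to\infty$, the conditional of $u_1$ given $(w,u_2)$ tends to $\mathcal N(w/\alpha-u_2,s)$. By (K4), the map $(w,u_2)\mapsto w/\alpha-u_2$ is available. Substituting zero for either argument gives negation and multiplication by any number above two. Every affine map is a composition of the maps found. ∎

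**Lem D.3 (Conditional Means):** Suppose that the identity is available at $x$ and at $x'$, which may be equal. Let $(u,z)\sim q\in\mathcal C_{(x,x')}$ with $\mathbb E|z|<\infty$, and let $\xi\sim\mathcal N(0,1)$ be independent. Then $m(v)=\mathbb E[z\mid u+\xi=v]$ is smooth and available from $x$ to $x'$.

**Proof.** The kernel $\kappa(z\mid v)=\int\phi(v-u)q(u,z)\,du/(q_1*\phi)(v)$ is admissible. Its mean $m$ is smooth because all derivatives of $\phi$ are bounded. Let $\bar z_N$ be the average of $N$ independent draws from $\kappa(\cdot\mid v)$. By Lem D.2, the kernel $\mathbb E[\phi_s(w-\bar z_N)\mid v]$ is admissible. It tends to $\phi_s(w-m(v))$ by the law of large numbers. For $v$ in a compact set, $\kappa(z\mid v)\le Cq_2(z)$, so $\mathbb E[|\bar z_N|\mid v]$ is bounded. Markov's inequality then supplies the lower bound needed for (K4). ∎

**Lem D.4 (Transport):** If $x$ and $x'$ are linked, then the identity is available from $x$ to $x'$.

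**Proof.** By Lems D.1 and D.2, affine maps are available at both inputs. Let $q\in\mathcal Q_{(x,x')}$ be a non-product density. Observe $z$ with standard Gaussian noise and condition on the value $b$. By (K3), the density proportional to $q(u,z)\phi(b-z)$ lies in $\mathcal C_{(x,x')}$. Under it, $z$ has a finite mean. With $F=q*\phi$ on $\mathbb R^2$, Lem D.3 and Tweedie's formula (Efron, 2011) show that

$$m_b(v)=b+\partial_b\log F(v,b)$$

is available from $x$ to $x'$. If every $m_b$ were constant, then $\partial_v\partial_b\log F=0$. Then $F$ would be a product and so, by characteristic functions, would $q$. Hence $m_b'(c)\ne0$ for some $b$ and $c$. The available maps $(m_b(c+\varepsilon u)-m_b(c))/(\varepsilon m_b'(c))$ converge locally uniformly to the identity. ∎

It follows that being equal or linked is an equivalence relation. Indeed, let $x\ne x''$ both be linked to $x'$. Then the identity is available from $x$ to $x''$, so $\overline{\mathcal Q}_{(x,x'')}$ contains a non-product density. Since products form a closed set, so does $\mathcal Q_{(x,x'')}$.

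Call the equivalence classes *blocks*, and call a block *large* if it is not a singleton. By (R1), a link survives small movements of either input, so large blocks are open. All affine maps between inputs in a large block are available. Every non-degenerate Gaussian is a sequence of linear regressions with Gaussian noise, so it lies in $\mathcal C_{\mathbf x}$ whenever $\mathbf x$ lies in a large block.

### D.2. Non-Gaussianity Creates Everything

The next lemma resembles the fact that Gaussian operations and one nonlinear operation are universal for continuous-variable quantum computation (Lloyd and Braunstein, 1999). Extracting squares from second differences is a standard device for neural networks (Kidger and Lyons, 2020).

**Lem D.5 (Universality):** Suppose that $\overline{\mathcal Q}_{\mathbf x}$ contains a non-Gaussian density for some index set in a large block. Then $\overline{\mathcal Q}_{\mathbf x'}=\mathcal L^{|\mathbf x'|}$ for all index sets $\mathbf x'$ in that block.

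**Proof.** Fix $x$ in the block. Some linear combination of the non-Gaussian vector is non-Gaussian. Adding standard Gaussian noise gives a positive, continuous density $p\in\mathcal C_x$, which is non-Gaussian by characteristic functions. Conditioning on a noisy observation, as in Lem D.4, shows that $p^0\propto p\phi$ lies in $\mathcal C_x$. This density has a finite mean. It is not Gaussian, for otherwise $\log p$ would be quadratic.

Apply Lem D.3 to $z\sim p^0$ and $u\sim\mathcal N(z,1)$. It shows that

$$m(v)=v+2\big(\log(p^0*\phi_2)\big)'(v)$$

is available at $x$. As $p^0*\phi_2$ is not Gaussian, $m''(c)\ne0$ for some $c$. Therefore

$$u^2=\lim_{\varepsilon\downarrow0}\frac{m(c+\varepsilon u)+m(c-\varepsilon u)-2m(c)}{\varepsilon^2m''(c)}$$

is available. Polarisation gives products and hence all polynomials. By the Weierstrass theorem and Lem D.4, every continuous function is available from $x$ to any input in the block.

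Let $n=|\mathbf x'|$. Draw $w\sim\mathcal N(0,1)$ at $x$, and let $\lambda$ be the law of $g(w)$ for a continuous $g\colon\mathbb R\to\mathbb R^n$. Then $\lambda*\phi_s\in\mathcal C_{\mathbf x'}$. Such $\lambda$ are weakly dense in all laws, because every finitely supported law is the image of $w$ under a step function. Weak convergence of $\lambda$ implies locally uniform convergence of $\lambda*\phi_s$. Hence $q*\phi_s\in\mathcal C_{\mathbf x'}$ for every $q\in\mathcal L^n$. Conclude by Lem A.1(4). ∎

### D.3. The Main Theorem

**Thm D.1 (Classification):** Let $\mathcal X$ be a metric space without isolated points. Let $\mathcal Q$ be a non-empty collection of regular processes on $\mathcal X$ that is closed under changes of units. The following are equivalent.

- **(a)** $\mathcal Q$ is target invariant.
- **(b)** For some $n_0$, $\Gamma_S(P)=0$ for all index sets, all test densities $P$, and all $S$ with $|S|\ge n_0$.
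- **(c)** $\mathcal X$ has a partition into blocks $B$ such that, for every index set, $\overline{\mathcal Q}_{\mathbf x}$ is the set of all products $\bigotimes_Bq_B$ with $q_B\in\overline{\mathcal Q}_{\mathbf x\cap B}$. Each block is a singleton or is open. In an open block, either every $\overline{\mathcal Q}_{\mathbf x}$ is the set of non-degenerate Gaussians, or every $\overline{\mathcal Q}_{\mathbf x}$ equals $\mathcal L^{|\mathbf x|}$.

**Proof.** Clearly (a) implies (b). Assume (b). By Props B.1 and B.2, every $S$ is a cut and the closures contain all products of their members. Secs D.1 and D.2 give the blocks and show that each large block is open and either Gaussian or universal.

It remains to show that the blocks are independent under every $q\in\mathcal Q_{\mathbf x}$; this property then passes to the closure. Let $x_i$ and $x_j$ lie in different blocks. By (K3), the conditional of $(y_i,y_j)$ given almost any value of the other outputs lies in $\overline{\mathcal Q}_{(x_i,x_j)}$. It is therefore a product. Thus $q$ has the pairwise Markov property for the graph that joins inputs in the same block. For positive continuous densities, the pairwise Markov property implies the global one (Lauritzen, 1996, Thm 3.9). Hence the blocks are independent, which proves (c).

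Assume (c). Replacement acts on each block separately. It preserves the Gaussians, it preserves $\mathcal L^n$, and on a singleton it keeps or swaps the factor. Every $S$ is therefore a cut, and Prop B.1 gives (a). ∎

Taking $\mathcal X=\mathbb R^d\times\{1,\dots,k\}$, the theorem also covers models with $k$ outputs.

**Cor D.1 (Trichotomy):** Suppose also that $\mathcal X=\mathbb R^d$ and that $\mathcal Q$ is closed under shifts. Then $\mathcal Q$ is target invariant if and only if it is factorised, Gaussian, or universal in the sense of Sec 3. If its members are noisy with homogeneous noise, then the factorised case cannot occur.

**Proof.** Each of the three cases is an instance of (c). Conversely, links are invariant under shifts, so all blocks are translates of each other. Either all are singletons or all are open. In the second case there is only one block, because $\mathbb R^d$ is connected.

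For the last claim, suppose that a noisy process factorises. By characteristic functions, its smooth part has independent values at distinct inputs. By continuity, each value is independent of itself, so the smooth part is deterministic. With homogeneous noise, the closure of the bivariate f.d.d.s then contains only Gaussians with two equal variances. It does not contain all products of its marginals. ∎

## Appendix E. Stationary Noisy Ground Truths

**Thm E.1 (Conflicting Objectives):** Let $\mathcal Q$ be a non-empty collection of noisy processes on $\mathbb R^d$, closed under shifts and changes of units. Suppose that it is not factorised, Gaussian, or universal. Then, for every $n_0$, there are

- a stationary process $f$ with finite variance that is noisy with homogeneous noise,
- a context set $D$ with one observation,
- Borel distributions $p_1,p_2$ with full support over the index sets of sizes $n_1>n_2\ge n_0$, and
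- a constant $\gamma>0$

such that, with $\mu=\pi_f(D)$ in (1), every $\nu\in\mathcal Q$ satisfies

$$\max_{i=1,2}\Big[L_{p_i}(\nu)-\inf_{\mathcal Q}L_{p_i}\Big]\ge\gamma.$$

Both infima are finite.

**Proof.** *A noisy density.* By Thm D.1 and Prop B.1, some $S$ with $|S|\ge n_0$ is not a cut of some $\mathbf x=(x_1,\dots,x_n)$. By the second part of Prop B.1, $\Gamma_S(P)>0$ for some noisy density $P=\lambda*\phi_{\sigma^2}$. Let $\xi\sim\lambda$.

*A stationary process.* Pick an input $x_0$ outside $\mathbf x$. Choose $T$ and $\delta$ such that the balls of radius $2\delta$ about $x_0,\dots,x_n$ are disjoint in the torus $\mathbb R^d/T\mathbb Z^d$. Choose continuous periodic functions $\psi_i$ with values in $[0,1]$ as follows. For $i\ge1$, $\psi_i$ is one within distance $\delta$ of $x_i$ and zero beyond distance $2\delta$. The function $\psi_0$ is one within distance $\delta/2$ of $x_0$ and zero beyond distance $\delta$. With $U$ uniform on the torus and independent of $\xi$, let $f$ have noise variance $\sigma^2$ and smooth part

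$$g(x)=R\,\psi_0(x+U)+\sum_{i=1}^n\xi_i\psi_i(x+U).$$

This process is stationary and has finite variance. Let $D=\{(x_0,R)\}$.

On the event $\|U\|<\delta$, we have $g(\mathbf x)=\xi$, and $g(x_0)$ does not involve $\xi$. The unnormalised posterior weight of this event is at least $\mathbb P(\|U\|<\delta/2)\phi_{\sigma^2}(0)$, for all $R$. Off the event, $|g(x_0)|\le\|\xi\|$. Hence $\mu_{\mathbf x}=(1-\eta)P+\eta P'$, where $P'$ is a noisy density with noise variance $\sigma^2$ and

$$\eta\int(1+\|\mathbf y\|^2)P'\le C\,\mathbb E\big[(1+R^2+\|\xi\|^2)\,\phi_{\sigma^2}((R-\|\xi\|)^+)\big]\to0\quad\text{as }R\to\infty. \tag{E.1}$$

To see the limit, split according to whether $\|\xi\|\le R/2$ and use $\mathbb E\|\xi\|^2<\infty$.

Write $\mathrm{CE}(P,q)=-\int P\log q$. The entropies in (2) cancel, so

$$\Gamma_S(P)=\inf_q\big[\mathrm{CE}(P,q)+\mathrm{CE}(P_S,q_S)\big]-\inf_q\mathrm{CE}(P,q)-\inf_q\mathrm{CE}(P_S,q_S).$$

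Substitute $\mu_{\mathbf x}$ for $P$. The densities $P'$ and $P'_S$ are bounded uniformly in $R$, so their cross-entropies are bounded below uniformly in $R$ and $q$. The $\liminf$ of the first infimum is therefore at least its value at $P$. By (E.1) and the quadratic bound on $|\log q|$ for each fixed $q$, the $\limsup$ of each of the other two infima is at most its value at $P$. Thus $\Gamma:=\Gamma_S(\mu_{\mathbf x})>0$ for large $R$.

*The target distributions.* Every $\nu$ is at least $\Gamma/2$ from optimal at $\mathbf x$ or at $\mathbf x_S$. Choose $\nu^1$ within $\Gamma/8$ of optimal at $\mathbf x$. All divergences between f.d.d.s of $\mu$ and $\nu^1$ are finite. We can therefore put positive weights $p_0$ on a countable dense collection of index sets of size $n$ such that $L_{p_0}(\nu^1)<\infty$. Let $p_1=(1-\varepsilon)\delta_{\mathbf x}+\varepsilon p_0$. If $\nu$ is at least $\Gamma/2$ from optimal at $\mathbf x$, then, for small $\varepsilon$,

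$$L_{p_1}(\nu)-L_{p_1}(\nu^1)\ge(1-\varepsilon)\tfrac38\Gamma-\varepsilon L_{p_0}(\nu^1)\ge\tfrac14\Gamma.$$

Construct $p_2$ from $\mathbf x_S$ in the same way, and take $\gamma=\Gamma/4$. ∎

## Appendix F. Finitely Many Labels

Let the outputs lie in a set $\mathcal Y$ of $K\ge2$ labels. Densities are now with respect to the counting measure, every density is a test density, and closures are taken among positive densities.

**Thm F.1 (Dichotomy for Labels):** Let $\mathcal Q$ be a collection of $\mathcal Y$-valued processes on $\mathbb R^d$ whose f.d.d.s are positive and continuous in the index set. Suppose that $\mathcal Q$ is closed under shifts and under permutations of the labels, and that every $\overline{\mathcal Q}_{\mathbf x}$ contains all positive product densities. Then $\mathcal Q$ is target invariant if and only if every $\overline{\mathcal Q}_{\mathbf x}$ contains only products or every $\overline{\mathcal Q}_{\mathbf x}$ contains all positive densities.

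**Proof.** The proof of the first part of Prop B.1 applies without truncation. This gives sufficiency. Assume target invariance, so that every $S$ is a cut. Replacing marginals of a product density shows that the closures are stable under independent products. Define $\mathcal C$ as before. Then Prop C.1 and (K1) to (K3) hold, with relabellings in place of changes of units; in (K3), use arbitrary positive products that concentrate at $u_0$. Call a map $\mathcal Y^m\to\mathcal Y$ *available* if its deterministic kernel is a limit of admissible kernels. Constants are available, and available maps are closed under composition.

*Copying.* Let $x$ be linked to $x'$ through the conditional $\kappa$. Any two labels give different output distributions under some relabelling of $\kappa$. Draw $u$ uniformly, draw $N$ samples from each relabelling of $\kappa$, and draw $u'$ from the posterior. The samples identify $u$ as $N\to\infty$. The law of $(u,u')$ is invariant under simultaneous relabelling. Hence kernels proportional to $\theta^{1[u=u']}$ are admissible at $x$ for a sequence $\theta\to\infty$.

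*Voting.* Draw $w$ with probabilities proportional to $\theta^{\beta_w}$, and draw $u_1,\dots,u_m$ from this kernel. Taking the posterior and letting $\theta\to\infty$ shows that

$$(u_1,\dots,u_m)\mapsto\operatorname*{argmax}_w\big(\beta_w+\#\{j:u_j=w\}\big)$$

is available, with ties broken by a small perturbation of $\beta$. For labels $a\ne b$, this gives three maps.

- *Test:* return $a$ if $u_1=a$ and $b$ otherwise. Take $m=1$, $\beta_a=0$, $\beta_b=\frac12$, and $-2$ elsewhere.
- *Or* on $\{a,b\}^2$, with $a$ as true. Take $m=2$, $\beta_a=1$, $\beta_b=0$, and $-3$ elsewhere.
- *Merge:* given $K-1$ labels of which at most one differs from $b$, return that label, or $b$ if there is none. Take $\beta_b=\frac32-K$ and $0$ elsewhere.

*Negation.* Let $u_1$ be true with probability $\varepsilon$, let $u_2$ be an independent fair bit, and let $w$ be their disjunction. This law is a limit of members of $\mathcal C$, and conditionals converge on events of positive limiting probability. Given that $w$ is true, $u_1$ is true if $u_2$ is false, and $u_1$ is false with probability $1-\varepsilon$ if $u_2$ is true. Feed the constant true and the output of a test into the conditional of $u_1$ given $(w,u_2)$, and let $\varepsilon\downarrow0$. This makes negation available.

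*All maps.* Tests move a bit between any two pairs of labels that share a label. Hence every Boolean function of the events $\{u_j=c\}$ can be written into any pair of labels. Given $g\colon\mathcal Y^m\to\mathcal Y$, write the event $\{g=w\}$ into the pair $\{w,b\}$ for each $w\ne b$, and merge. Thus all maps are available at $x$, and likewise at $x'$. Applying a consistent estimator to the samples of the copying step makes the identity available from $x$ to $x'$.

As in Sec D.1 and Cor D.1, either no inputs are linked or all are. In the first case, all f.d.d.s are products, by the Markov argument in Thm D.1. In the second case, $\overline{\mathcal Q}_{\mathbf x}$ contains all positive densities, because every law on $\mathcal Y^n$ is a limit of images of uniform laws on $\mathcal Y^m$. ∎
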